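# BEYOND TWO STATES: HOW WIDE A SOFTMAX READOUT MUST BE TO PREDICT CONSTRAINED MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a Markov chain with a prescribed stationary distribution, the Bayes predictor can be computed by a log-linear softmax readout on the transition counts stored in Mamba's state. Recent work showed that, for two states, exactness up to horizon $T$ takes a width between $(T+2)/4$ and $\lceil (T+1)/2\rceil$. It gave no lower bound for more states. We treat $n$ states and order $k$, where the constraint set has dimension $d=n^{k-1}(n-1)^2$. For every Dirichlet-type prior and every stationary distribution outside finitely many hyperplanes, the minimal width of a readout with nonnegative node values is $\Theta(T^d)$. For first-order chains this is $\Theta(T^{(n-1)^2})$, and it suffices that the least likely state be unique. The lower bound tolerates error, since accuracy $\varepsilon$ already requires width $\Omega(\min\{T,\log(1/\varepsilon)\}^d)$. The proof extracts linear factors from the predictor near a vertex of the constraint set and converts them into a rank bound for a Hankel matrix. For two states we remove the gap entirely. The minimal width is exactly $\lceil (T+1)/2\rceil$ at every horizon, even if node values of either sign are allowed.

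## 1 INTRODUCTION

In-context learning can be analyzed precisely on random Markov chains, because the optimal predictor is known (Edelman et al., 2024). With independent Dirichlet rows this predictor is Laplacian smoothing, which one Mamba layer represents exactly (Bondaschi et al., 2026). Prescribing the stationary distribution couples the rows. Anonymous (2027) showed that the count state remains sufficient in this setting and that the difficulty moves to the readout. For two states, their Theorem 5 constructs an exact softmax readout of width $\lceil (T+1)/2\rceil$, and their Theorem 6 proves the lower bound $(T+2)/4$ under the uniform prior.

Two questions remain. The first is the growth rate for more states. That paper sketches a construction of width $O(T^{(n-1)^2})$, but its lower bound counts zeros along a single constant sequence, and such a count is at most linear in $T$. The second is the true width for two states. We obtain the following answers.

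- **The exponent is the dimension of the constraint set (Section 3, Theorem 1).** For any number of states, any order and almost every stationary distribution, readouts with nonnegative node values need width $\Theta(T^d)$. For three, four and five states at first order, the widths are $\Theta(T^4)$, $\Theta(T^9)$ and $\Theta(T^{16})$.
- **Lower bounds for approximate prediction (Section 3, Theorem 1 and Corollary 1).** The same exponent appears when the readout only approximates the Bayes predictor, pointwise or in expected log loss.
- **The exact width for two states (Section 4, Theorem 2).** The known construction cannot be narrowed by even one node. This holds for every pseudo-count, and for every prior with infinite support when the stationary distribution is nonuniform.

**Related work.** The closest results are the two theorems of Anonymous (2027) described above. Our upper bounds follow their quadrature idea, and our contribution is the lower bounds. Bayesian inference with a given stationary distribution was studied by Trendelkamp-Schroer & Noé (2013), and minimax prediction with this information by Chen & Ma (2026). The readout is a softmax-gated mixture of constant experts. Estimation rates for softmax-gated mixtures are studied by Nguyen et al. (2024).

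Ranks of moment matrices give classical lower bounds on the number of nodes in a cubature rule (Stroud, 1971; see also di Dio & Kummer, 2019). Those bounds do not apply directly here. A readout has to match only ratios of moments, and its logits need not be related to its node values, so it need not be a cubature rule for the prior. Our rank argument borrows the Szegő kernel and its backward shifts from interpolation theory (Agler & McCarthy, 2002), and displacement equations from Kailath et al. (1979). Our analysis of the posterior uses reduction by integration by parts, familiar for hypergeometric integrals (Aomoto & Kita, 2011). We truncate it at an order proportional to the sample size, as in analytic stationary phase (Sjöstrand, 1982).

## 2 PROBLEM SETUP

### 2.1 Constrained Markov chains

**State process.** Let $\mathcal X=\{0,\dots,n-1\}$ with $n\ge2$, and let $k\ge1$. A context is a word $c\in\mathcal X^k$. A transition $e=(c,j)\in\mathcal E=\mathcal X^{k+1}$ is a directed edge from its first $k$ symbols to its last $k$ symbols. The initial context has a prescribed law $\mu^*$, written $\pi^*$ when $k=1$. Later symbols follow a kernel $P(j\mid c)$ that preserves $\mu^*$.

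**Constraint set.** We describe a kernel by its flow $q_e=\mu^*(c)P(j\mid c)$. The constraint set is
$$\mathcal C=\Big\{q\ge0:\ \sum_j q_{isj}=\mu^*(is),\quad \sum_i q_{isj}=\mu^*(sj)\Big\},$$
where $i,j\in\mathcal X$ and $s\in\mathcal X^{k-1}$. Let $\mathcal V\subset\mathbb R^{\mathcal E}$ be the linear space on which all these sums vanish. Each $s$ indexes a separate $n\times n$ block with fixed row and column sums. This is the suffix-class decomposition of Anonymous (2027), and it gives
$$d:=\dim\mathcal V=n^{k-1}(n-1)^2 .$$
The flow is drawn from a prior $\Pi$ on $\mathcal C$. We use two assumptions.

- (A1) $\mu^*$ is strictly positive and shift-consistent, meaning that $\sum_i\mu^*(is)=\sum_j\mu^*(sj)$ for every $s$.
- (A2) $\Pi$ has a probability density on $\mathcal C$ of the form $h(q)\prod_e q_e^{\beta_e-1}$, where all $\beta_e>0$ and $h$ is positive and real analytic near $\mathcal C$.

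Under (A1), $\mathcal C$ contains a strictly positive point and has dimension $d$. The restricted Dirichlet priors of Anonymous (2027) satisfy (A2) with constant $h$.

### 2.2 Prediction model

Let $N\in\mathbb N^{\mathcal E}$ be the transition counts of a history $x_1^t$, $t\ge k$, and let $c$ be its last context. The posterior is proportional to $q^N\,d\Pi$, where $q^N=\prod_e q_e^{N_e}$. The constrained Bayes predictor is
$$f^*(j\mid x_1^t)=\mathbb E[q_{(c,j)}\mid N]\,/\,\mu^*(c).$$

**Readouts.** The readout is given the exact counts. A readout of width $L$ has the form
$$f(j\mid x_1^t)=\frac{\sum_{g=1}^L e^{\ell_g(N)}\,v_g(c,j)}{\sum_{g=1}^L e^{\ell_g(N)}},\qquad \ell_g(N)=b_g+\langle\theta_g,N\rangle .$$
The logit parameters $b_g,\theta_g$ are arbitrary reals, with no bound on size or precision. The numbers $v_g(c,j)$ are the node values. They need not describe a kernel in $\mathcal C$.

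**Minimal widths.** Let $W(T,\varepsilon)$ be the least width of a readout with nonnegative node values such that $|f(j\mid x_1^t)-f^*(j\mid x_1^t)|\le\varepsilon$ for all $j$ and all histories with $k\le t\le T$. This class includes every readout that averages probability vectors. Put $W(T)=W(T,0)$. Let $W^\pm(T)\le W(T)$ be the least width of an exact readout with arbitrary real node values.

## 3 READOUT WIDTH FOR ANY NUMBER OF STATES

### 3.1 Simple points of the constraint set

For $q^\circ\in\mathcal C$, let $Z=\{e:q^\circ_e=0\}$. Place $e,e'\in Z$ in the same group if $u_e=u_{e'}$ for all $u\in\mathcal V$. Call the groups $Z_1,\dots,Z_m$ and put
$$y_l(q)=\sum_{e\in Z_l}q_e .$$
We call $q^\circ$ a **simple point of codimension $m$** if $y_1,\dots,y_m$ are linearly independent on $\mathcal V$. Let $m^*\le d$ be the largest codimension of a simple point.

**Proposition 1 (Existence of simple points).** *Under (A1), $m^*\ge d-n^{k-1}$. Moreover, $m^*=d$ in each of the following cases.*

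*(i) $\mu^*$ lies outside a finite union of proper hyperplane sections of the set of shift-consistent distributions. This union depends only on $n$ and $k$.*

*(ii) $k=1$ and $\pi^*$ has a unique smallest entry.*

*(iii) $n=2$.*

*Remark.* Case (ii) covers the distribution $(0.20,0.35,0.45)$ used in the three-state experiments of Anonymous (2027). Appendix A.1 proves the proposition and lists the hyperplanes.

### 3.2 Matching bounds on the width

**Theorem 1 (Readout width for any number of states and any order).** *Suppose that (A1) and (A2) hold. There is $\gamma>0$, depending only on $n,k,\mu^*$ and $\Pi$, such that for all $T\ge k$ and $0\le\varepsilon<1$,*
$$\gamma\,\min\{T,\log(1/\varepsilon)\}^{m^*}\ \le\ W(T,\varepsilon)\ \le\ \binom{T+d}{d},$$
*where $\log(1/0)=\infty$. In particular, in each of the three cases of Proposition 1,*
$$W(T)=\Theta\big(T^{\,n^{k-1}(n-1)^2}\big).$$

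*Remark.* In these cases the order remains $T^d$ if an error exponentially small in $T$ is allowed. For first-order chains the bound $W(T)=\Omega(T^{(n-1)^2-1})$ holds for every positive $\pi^*$, including the uniform one. The theorem is proved in Appendix A.4 from Propositions 2 and 3 below.

**Corollary 1 (Width needed for small excess loss).** *Under (A1) and (A2) there is $\gamma'>0$ with the following property. If every $v_g(c,\cdot)$ is a probability vector and*
$$\sum_{t=k}^T\mathbb E\,D_{\mathrm{KL}}\big(f^*(\cdot\mid X_1^t)\,\big\|\,f(\cdot\mid X_1^t)\big)\le\eta<1,$$
*then the width of $f$ is at least $\gamma'\min\{T,\log(1/\eta)\}^{m^*}$.*

### 3.3 Linear factors and Hankel rank

For a real power series $\varphi(a)=\sum_\nu\varphi_\nu a^\nu$, write $\|\varphi\|_R=\sum_\nu|\varphi_\nu|R^{|\nu|}$. This norm is submultiplicative.

**Proposition 2 (Linear factors of the Bayes predictor).** *Suppose that (A1) and (A2) hold, and let $q^\circ$ be simple of codimension $m\ge1$. There are vectors $\xi_1,\dots,\xi_m\in\mathbb Z^{\mathcal E}$ and positive constants $\sigma,\alpha_1,\dots,\alpha_m,\delta,\gamma_0$ with the following property. For every large integer $\tau$ there are $N^\circ\in\mathbb Z^{\mathcal E}$ and real power series $\varphi_l$ with $\|\varphi_l-1\|_{\delta\tau}\le1/9$ such that, for every integer vector $a\in[0,\delta\tau]^m$, the vector $N(a)=N^\circ+\sum_la_l\xi_l$ has two properties.*

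*(i) For every context $c$, it is the count vector of a history that ends in $c$ and has length at most $\tau+k+|\mathcal E|$.*

*(ii) For $l\le m$, uniformly in $a$,*
$$\mathbb E[y_l\mid N(a)]=\frac{\sigma(a_l+\alpha_l)}{\tau}\Big(\varphi_l(a)+O(e^{-\gamma_0\tau})\Big).$$

*Remark.* On these histories the prediction of a rare transition is a smoothed count times a slowly varying analytic factor. By (i), the same logits must serve all rows of the kernel at once. Appendix A.2 contains the proof.

**Proposition 3 (Linear factors force large rank).** *Let $m,K\ge1$ be integers and let $\alpha_1,\dots,\alpha_m\in[0,K]$. Let $H_0>0$ and $H_1,\dots,H_m$ be real functions on $\{0,\dots,2K\}^m$ whose Hankel matrices*
$$\mathbf H_l=\big[H_l(a+a')\big]_{a,a'\in\{0,\dots,K\}^m},\qquad 0\le l\le m,$$
*are positive semidefinite. Suppose that there are real power series $u_l$ with $\|u_l-1\|_{12mK}\le1/2$ such that, on $\{0,\dots,2K\}^m$,*
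$$u_l(a)H_l(a)=(a_l+\alpha_l)H_0(a),\qquad 1\le l\le m .$$
*Then $\operatorname{rank}\mathbf H_0\ge\frac12(K+1)^m$.*

*Remark.* We apply this with $H_0$ equal to the softmax denominator, whose Hankel matrix has rank at most $L$. The functions $H_l$ come from the numerators, and nonnegativity of the node values is used only to make their matrices positive semidefinite. See Appendix A.3 for the proof.

## 4 READOUTS WITH SIGNED NODE VALUES

### 4.1 The exact width for two states

Let $n=2$ and $k=1$, and order the states so that $r=\pi^*_0/\pi^*_1\in(0,1]$. A constrained kernel has $P_{01}=p$ and $P_{10}=rp$, so a prior is a law of $p\in[0,1]$.

**Theorem 2 (Exact width for two states).** *Suppose that the prior is $\mathrm{Beta}(\beta,\beta)$ with $\beta>0$, or that $r<1$ and the prior has infinite support. Then for every $T\ge1$,*
$$W^\pm(T)=W(T)=\Big\lceil\frac{T+1}{2}\Big\rceil .$$

*Remark.* This replaces the lower bound $(T+2)/4$ of Anonymous (2027) by the true value and removes the restriction $\beta=1$. The proof, in Appendix A.5, attaches a line in the plane to each node and isolates nodes by products of linear forms.

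### 4.2 Typical priors

**Proposition 4 (Signed readouts under typical priors).** *Suppose that (A1) holds. There are $\gamma>0$ and a residual subset of the positive continuous functions $h$ on $\mathcal C$, in the uniform topology, such that the prior with density proportional to $h$ satisfies $\gamma T^d\le W^\pm(T)\le\binom{T+d}{d}$ for all $T\ge k$.*

*Remark.* For typical priors the exponent is therefore $d$ for every stationary distribution and without a sign restriction. The proof, in Appendix A.6, is a dimension count. Unlike Theorem 1, it gives no information about any particular prior.

## 5 CONCLUSION

The count state of a constrained Markov chain has fixed dimension, but the softmax readout that turns it into the Bayes prediction must grow with the horizon. For almost every stationary distribution, the exponent of this growth equals the number of free parameters of the chain. For two states, Gauss quadrature is optimal node for node.

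**Limitations.** For exceptional stationary distributions with $n\ge3$, including the uniform one, Theorem 1 leaves the exponent between $d-n^{k-1}$ and $d$. Beyond two-state first-order chains, our lower bound for Dirichlet priors requires nonnegative node values. The constants are not uniform in the stationary distribution or the prior. The results concern one softmax layer with logits affine in the counts, and they do not cover deeper readouts or training.

## REFERENCES

J. Agler and J. E. McCarthy. *Pick Interpolation and Hilbert Function Spaces*. American Mathematical Society, 2002.

Anonymous. Beyond Laplace: How Mamba in-context learns constrained switching Markov chains — estimation gaps close, statistical limits do not. Under review at *ICLR*, 2027.

K. Aomoto and M. Kita. *Theory of Hypergeometric Functions*. Springer, 2011.

M. Bondaschi, N. Rajaraman, X. Wei, R. Pascanu, C. Gulcehre, M. Gastpar, and A. V. Makkuva. From Markov to Laplace: How Mamba in-context learns Markov chains. In *ICLR*, 2026.

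X. Chen and Y. Ma. When do unlabeled states improve Markov prediction? *arXiv:2612.18822*, 2026.

P. J. di Dio and M. Kummer. The multidimensional truncated moment problem: Carathéodory numbers from Hilbert functions. *arXiv:1903.00598*, 2019.

E. Edelman, N. Tsilivis, B. L. Edelman, E. Malach, and S. Goel. The evolution of statistical induction heads: In-context learning Markov chains. In *NeurIPS*, 2024.

W. Gautschi. *Orthogonal Polynomials: Computation and Approximation*. Oxford University Press, 2004.

T. Kailath, S.-Y. Kung, and M. Morf. Displacement ranks of matrices and linear equations. *Journal of Mathematical Analysis and Applications*, 68:395–407, 1979.

H. Nguyen, N. Ho, and A. Rinaldo. On least square estimation in softmax gating mixture of experts. *arXiv:2402.02952*, 2024.

G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*. Springer, 1976.

H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM*, 3:147–162, 1957.

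J. Sjöstrand. Singularités analytiques microlocales. *Astérisque*, 95, 1982.

A. H. Stroud. *Approximate Calculation of Multiple Integrals*. Prentice-Hall, 1971.

B. Trendelkamp-Schroer and F. Noé. Efficient Bayesian estimation of Markov model transition matrices with given stationary distribution. *Journal of Chemical Physics*, 138:164113, 2013.

## A PROOFS OF THEOREMS AND PROPOSITIONS

### A.0 Preliminary lemmas

**Lemma A.0.1 (Classical facts).**

*(i) (Richter, 1957.) Let $\Pi$ be a probability measure on a measurable space $\Omega$, and consider an $M$-dimensional space of integrable real functions. Some positive measure with at most $M$ atoms in $\Omega$ gives each of these functions the same integral as $\Pi$.*

*(ii) (Gauss quadrature; Gautschi, 2004.) For a finite positive measure on $[0,1]$ with infinite support, the orthogonal polynomial of degree $L$ has $L$ simple zeros in $(0,1)$. They are the nodes of a rule with positive weights that is exact up to degree $2L-1$.*

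*(iii) (Pólya & Szegő, 1976, Part Five, Problem 75.) A real function $\sum_{g=1}^L(A_gx+B_g)\lambda_g^x$ with all $\lambda_g>0$ either vanishes identically or has at most $2L-1$ real zeros.*

**Lemma A.0.2 (A grid of count vectors).** *Let $q^\circ\in\mathcal C$ have zero set $Z$. Let $\xi_1,\dots,\xi_m\in\mathcal V$ be integer vectors that are nonnegative on $Z$. For every integer $\tau\ge1$ there is $N^\circ=\tau q^\circ+O(1)$, equal to $1$ on $Z$, with the following property. If $\delta$ is small and $\tau$ is large, then $N(a)=N^\circ+\sum_la_l\xi_l$ satisfies Proposition 2(i) for every integer vector $a\in[0,\delta\tau]^m$.*

*Proof.* Inflow and outflow of $q^\circ$ agree at each context. Hence $q^\circ=\sum_\omega c_\omega\mathbf 1_\omega$ for finitely many directed cycles $\omega$ and coefficients $c_\omega>0$. Put
$$N^\circ=\mathbf 1+\sum_\omega\lfloor\tau c_\omega\rfloor\mathbf 1_\omega .$$
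Each $N(a)$ is an integer vector with equal inflow and outflow at every context. Its entries sum to at most $\tau+|\mathcal E|$, because the entries of each $\xi_l$ sum to zero. Its entries are at least $1$ on $Z$, and also off $Z$ when $\delta$ is small and $\tau$ is large. The multigraph with $N_e(a)$ copies of each edge $e$ is therefore connected and balanced. An Euler circuit started at $c$ gives the required history. □

### A.1 Proof of Proposition 1

**A sufficient condition.** View the positive entries of a block as a bipartite graph on its rows and columns. Suppose that this graph is connected in every block. Each zero entry then closes a cycle whose other entries are positive. Alternating signs along the cycle give a vector in $\mathcal V$ that equals $1$ at this zero entry and $0$ at all other zero entries. The point is thus simple, with codimension equal to its number of zeros.

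**Construction.** We use a circular version of the northwest-corner rule. Take a circle whose length is the total mass of the block. Cut it into $n$ arcs whose lengths are the row sums, and separately into $n$ arcs whose lengths are the column sums. Let entry $(i,j)$ be the length of the intersection of row arc $i$ and column arc $j$.

If the two partitions share at most one cut, the bipartite graph is connected. Indeed, walk once around the circle, starting at the shared cut if there is one. Every cut that is crossed changes the row or the column, but not both.

A suitable rotation has no shared cut and gives at most $2n$ positive entries. Hence $m^*\ge n^{k-1}(n^2-2n)=d-n^{k-1}$. With exactly one shared cut there are at most $2n-1$ positive entries, and so at least $(n-1)^2$ zeros. If this is achieved in every block, then $m^*=d$.

**Case (i).** Start both partitions at the same point, with rows in increasing order and columns in decreasing order. A second cut is shared only if
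$$\sum_{i\le i_0}\mu^*(is)=\sum_{j\ge j_0}\mu^*(sj)$$
for some $s$, some $0\le i_0\le n-2$ and some $1\le j_0\le n-1$. Each of these equations fails when $\mu^*$ is a positive i.i.d. law that gives symbol $0$ probability above $1/2$. Each therefore defines a proper hyperplane section.

**Case (ii).** Obtain the column partition by rotating the row partition through $\min_i\pi_i^*$. A cut lands on another cut exactly when it begins a shortest arc, and there is one such arc.

**Case (iii).** Each block ranges over a segment with direction $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Take the endpoint with the smallest diagonal. Its zeros are one or both diagonal entries, and these form one group. The blocks vary independently, so the point is simple of codimension $2^{k-1}=d$. □

### A.2 Proof of Proposition 2

We choose a small radius $\rho\le1$, then a small $\delta$, and then take $\tau\ge1/\delta$ large. Constants denoted $C$ do not depend on $\rho,\delta,\tau$ or $a$. Constants in exponentially small error terms may depend on $\rho$ and $\delta$.

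**Step 1 (counts).** The space $\mathcal V$ is defined by rational equations, and $y_1,\dots,y_m$ are independent on it. So there are an integer $\sigma\ge1$ and integer vectors $\xi_l\in\mathcal V$ with $y_j(\xi_l)=\sigma\mathbf 1\{j=l\}$. These vectors are constant on each group, and hence nonnegative on $Z$. Lemma A.0.2 supplies $N^\circ$ and proves (i). It also gives
$$|N_e(a)-\tau q_e^\circ|\le C\delta\tau. \tag{1}$$

**Step 2 (coordinates).** Let $\mathcal V_0=\{u\in\mathcal V:u|_Z=0\}$. The bilinear form $(u,u')_\circ=\sum_{e\notin Z}u_eu'_e/q_e^\circ$ is positive definite on $\mathcal V_0$. Choose an orthonormal basis $U_{m+1},\dots,U_d$ of $\mathcal V_0$. For $l\le m$, obtain $U_l$ from $\xi_l/\sigma$ by subtracting its projection onto $\mathcal V_0$ for this form. Write
$$q=q^\circ+u,\qquad u=\sum_{l=1}^dy_lU_l .$$
For $l\le m$ the coordinate $y_l$ is the function $y_l(q)$ defined earlier. In the box $|y|_\infty\le\rho$, the set $\mathcal C$ is given by $y_1,\dots,y_m\ge0$.

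Let $S=\sum_{e\notin Z}q_e^\circ\log(q_e/q_e^\circ)=-D_{\mathrm{KL}}(q^\circ\|q)$. Since the entries of $u$ sum to zero,
$$S=-\sum_{l\le m}y_l-\tfrac12(u,u)_\circ+O(|y|^3).$$
Define $\mathfrak d_l=y_l\partial_l$ for $l\le m$ and $\mathfrak d_l=\partial_l$ for $l>m$. The choice of basis gives
$$y_l+\mathfrak d_lS=O(|y|^2)\quad(l\le d),\qquad 1+\partial_lS=O(|y|)\quad(l\le m). \tag{2}$$

Put $\alpha_l=(1+\sum_{e\in Z_l}\beta_e)/\sigma$ and $\kappa_l=\sigma(a_l+\alpha_l)$ for $l\le m$. Put $\kappa_l=0$ for $l>m$. On $Z_l$ we have $q_e=y_l/|Z_l|$. In the box, the posterior density given $N(a)$ is therefore proportional to
$$e^{\Phi}\prod_{l\le m}y_l^{\kappa_l-1},\qquad \Phi=\tau S+\sum_{j=1}^ma_jS_j+S_0, \tag{3}$$
where
$$S_j=\sum_{e\notin Z}\xi_{j,e}\log\frac{q_e}{q_e^\circ},\qquad S_0=\log h+\sum_{e\notin Z}(N_e^\circ-\tau q_e^\circ+\beta_e-1)\log\frac{q_e}{q_e^\circ}.$$
The functions $S,S_0,\dots,S_m$ are analytic and bounded on a fixed complex neighborhood of $y=0$, uniformly in $\tau$.

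**Step 3 (concentration).** Let $\mathcal O=\{q\in\mathcal C:|y|_\infty<\rho/4\}$. By Pinsker's inequality, $S\le-3\eta$ outside $\mathcal O$ for some $\eta=\eta(\rho)>0$. Choose a closed ball $\mathcal B$ in the relative interior of $\mathcal C$ on which $S\ge-\eta$. Write $S^\circ=\sum_{e\notin Z}q_e^\circ\log q_e^\circ$. From (1) and $\log q_e\le0$ we get
$$\log q^{N(a)}\le(1-C\delta)\tau(S^\circ-3\eta)\ \text{ outside }\mathcal O,\qquad \log q^{N(a)}\ge\tau(S^\circ-\eta)-C_\rho\delta\tau\ \text{ on }\mathcal B,$$
where $C_\rho$ depends on $\rho$. For small $\delta$, the second bound exceeds the first by at least $\eta\tau$. The posterior mass outside $\mathcal O$ is thus at most $e^{-\eta\tau}/\Pi(\mathcal B)$.

**Step 4 (integration by parts).** Substitute $a=\delta\tau z$. Consider real power series in $(y,z)$ with finite norm
$$\|g\|=\sum_{\nu,\nu'}|g_{\nu,\nu'}|\rho^{|\nu|},\qquad g=\sum_{\nu,\nu'} g_{\nu,\nu'}y^\nu z^{\nu'} .$$
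Let $J=\lfloor\delta\tau\rfloor$. Let $\mathcal A$ be the Banach space of such series with degree at most $J$ in $y$, and let $\mathrm{Pr}$ be truncation onto $\mathcal A$. Truncation does not increase the norm. On $\mathcal A$, both $\partial_l$ and $\mathfrak d_l$ have norm at most $J/\rho$.

Fix a smooth function $0\le\chi\le1$ of $y$ that equals $1$ on $|y|_\infty\le\rho/4$ and is supported in $|y|_\infty<\rho/2$. For a grid point $a$, so that $z\in[0,1]^m$, define
$$\langle g\rangle=\mathbb E[\chi(y)g(y,z)\mid N(a)],\qquad \epsilon_\tau=e^{-\eta\tau}+2^{-J}.$$
Step 3 gives $\langle1\rangle=1+O(\epsilon_\tau)$. On the support of $\chi$ we have
$$|g-\mathrm{Pr}\,g|\le2^{-J}\|g\|. \tag{4}$$

For $g\in\mathcal A$ define
$$\mathcal T_lg=\big(y_l+\tau^{-1}(\kappa_l+\mathfrak d_l\Phi)\big)g+\tau^{-1}\mathfrak d_lg .$$
Multiply (3) by $y_l\chi g$ if $l\le m$, or by $\chi g$ if $l>m$, and integrate the $y_l$-derivative of the product. The integral is zero. In the first case the boundary term at $y_l=0$ vanishes because $\kappa_l>0$. The term containing $\mathfrak d_l\chi$ is supported outside $\mathcal O$. Consequently
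$$\langle y_lg\rangle=\langle\mathcal T_lg\rangle+O(\epsilon_\tau\|g\|). \tag{5}$$
By (2), $\|y_l+\mathfrak d_lS\|\le C\rho^2$. The other terms of the multiplier in $\mathcal T_l$ have total norm at most $C\delta$. Hence $\|\mathcal T_lg\|\le C(\rho^2+\delta/\rho)\|g\|$.

For $l\le m$ we can also write
$$\mathcal T_lg=\tau^{-1}\kappa_lg+y_l\mathcal R_lg,\qquad \mathcal R_lg=(1+\tau^{-1}\partial_l\Phi)g+\tau^{-1}\partial_lg. \tag{6}$$
Again by (2), $\|\mathcal R_lg\|\le C(\rho+\delta/\rho)\|g\|$.

**Step 5 (posterior expectations are almost analytic).** Assign each monomial of positive degree in $y$ to the first variable $y_l$ that divides it. This defines linear maps $\Delta_l$ on $\mathcal A$ with
$$g=g(0,z)+\sum_{l=1}^dy_l\Delta_lg,\qquad \sum_l\|\Delta_lg\|\le\|g\|/\rho .$$
The operator $\mathcal K=\mathrm{Pr}\sum_l\mathcal T_l\Delta_l$ on $\mathcal A$ has norm at most $C(\rho+\delta/\rho^2)$. Choose $\rho$ and then $\delta$ so small that $\mathcal K$ and every $\mathrm{Pr}\,\mathcal R_l$ have norm at most $1/20$. By (4) and (5),
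$$\langle g\rangle=g(0,z)+\langle\mathcal Kg\rangle+O(\epsilon_\tau\|g\|).$$
Applying this to $(I-\mathcal K)^{-1}g$ in place of $g$ yields
$$\langle g\rangle=\big((I-\mathcal K)^{-1}g\big)(0,z)+O(\epsilon_\tau\|g\|). \tag{7}$$

**Step 6 (the linear factor).** For $l\le m$ let $g_l=(I-\mathrm{Pr}\,\mathcal R_l)^{-1}1$. By (4), (5) and (6),
$$\langle y_l\rangle=\langle y_lg_l\rangle-\langle y_l\mathcal R_lg_l\rangle+O(\epsilon_\tau)=\tau^{-1}\kappa_l\langle g_l\rangle+O(\epsilon_\tau).$$
Define $\varphi_l(a)=\big((I-\mathcal K)^{-1}g_l\big)(0,a/(\delta\tau))$. The two Neumann series give
$$\|\varphi_l-1\|_{\delta\tau}\le(20/19)^2-1<1/9 .$$
By (7), $\langle g_l\rangle=\varphi_l(a)+O(\epsilon_\tau)$. By Step 3, $\mathbb E[y_l\mid N(a)]=\langle y_l\rangle+O(\epsilon_\tau)$. Since $\kappa_l\ge1$, statement (ii) holds with error $O(\tau\epsilon_\tau)$ inside the parentheses. This is $O(e^{-\gamma_0\tau})$ for some $\gamma_0>0$. □

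### A.3 Proof of Proposition 3

Put $B=6mK$ and $M=(K+1)^m$. All matrices are indexed by $\{0,\dots,K\}^m$. We write $\circ$ for the entrywise product, which preserves positive semidefiniteness by Schur's theorem.

**Step 1 (a kernel that absorbs $u_l$).** Let $\psi_a=((a/B)^\nu)_{\nu\in\mathbb N^m}\in\ell^2(\mathbb N^m)$, with $0^0=1$. Define the Szegő kernel
$$G(a,a')=\langle\psi_a,\psi_{a'}\rangle=\prod_l\big(1-a_la'_l/B^2\big)^{-1}.$$
The vectors $\psi_a$ are linearly independent by polynomial interpolation, so $G\succ0$. The backward shift $(V^\nu\psi)_{\nu'}=\psi_{\nu+\nu'}$ is a contraction, and $V^\nu\psi_a=(a/B)^\nu\psi_a$.

The binomial theorem gives
$$u_l(a+a')=1+\sum_{\nu,\nu'}c_{\nu,\nu'}(a/B)^\nu(a'/B)^{\nu'},\qquad \sum_{\nu,\nu'}|c_{\nu,\nu'}|\le\|u_l-1\|_{2B}\le\tfrac12 .$$
For real numbers $x_a$ and $\psi=\sum_ax_a\psi_a$, it follows that
$$\sum_{a,a'}x_ax_{a'}\,u_l(a+a')G(a,a')=\|\psi\|^2+\sum_{\nu,\nu'}c_{\nu,\nu'}\langle V^\nu\psi,V^{\nu'}\psi\rangle\ge0 .$$

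**Step 2 (three matrix inequalities).** Let $\Theta_l=\operatorname{diag}(a_l)$, let $\Theta^\nu=\prod_l\Theta_l^{\nu_l}$, and put
$$\Gamma=\mathbf H_0\circ G=\sum_\nu B^{-2|\nu|}\,\Theta^\nu\mathbf H_0\Theta^\nu .$$
Since $G\succeq\lambda I$ for some $\lambda>0$ and $\mathbf H_0$ has a positive diagonal, $\Gamma\succ0$. Every term of the series is positive semidefinite, and $B^{-2}\Theta_l\Gamma\Theta_l$ is the sum of the terms with $\nu_l\ge1$. Therefore
$$\Theta_l\Gamma\Theta_l\preceq B^2\Gamma, \tag{8}$$
$$\mathbf H_0\preceq\Gamma\preceq\mathbf H_0+B^{-2}\sum_l\Theta_l\Gamma\Theta_l. \tag{9}$$
Take the entrywise product of $\mathbf H_l$ with the positive semidefinite matrix $[u_l(a+a')G(a,a')]$ of Step 1. By hypothesis its entries are $(a_l+a'_l+\alpha_l)\Gamma(a,a')$. Thus
$$\Theta_l\Gamma+\Gamma\Theta_l+\alpha_l\Gamma\succeq0. \tag{10}$$

**Step 3 (traces).** Let $A_l=\Gamma^{1/2}\Theta_l\Gamma^{-1/2}$ and $Q_l=A_l+A_l^\top+\alpha_lI$. By (8), $\|A_l\|\le B$, and so $\|Q_l\|\le3B$. By (10), $Q_l\succeq0$. Since $A_l$ is similar to $\Theta_l$, we have $\operatorname{tr}A_l=KM/2$ and $\operatorname{tr}A_l^2\ge0$. In particular, $\operatorname{tr}Q_l\le2KM$. Expanding the square gives
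$$\operatorname{tr}Q_l^2=2\operatorname{tr}A_l^\top A_l+2\operatorname{tr}A_l^2+4\alpha_l\operatorname{tr}A_l+\alpha_l^2M\ \ge\ 2\operatorname{tr}A_l^\top A_l .$$
Hence
$$\operatorname{tr}A_l^\top A_l\le\tfrac12\|Q_l\|\operatorname{tr}Q_l\le3BKM .$$

By the left inequality in (9), the eigenvalues of $\Gamma^{-1/2}\mathbf H_0\Gamma^{-1/2}$ lie in $[0,1]$. Its trace is thus at most $\operatorname{rank}\mathbf H_0$. Multiply the right inequality in (9) on both sides by $\Gamma^{-1/2}$ and take traces. This gives
$$M\le\operatorname{rank}\mathbf H_0+B^{-2}\sum_l\operatorname{tr}A_l^\top A_l\le\operatorname{rank}\mathbf H_0+\frac{3mK}{B}M=\operatorname{rank}\mathbf H_0+\frac M2 .\qquad\square$$

### A.4 Proofs of Theorem 1 and Corollary 1

**Upper bound.** The prior is carried by $\Omega=\{q\in\mathcal C:q>0\}$. The polynomials of degree at most $T$ on $\Omega$ form a space of dimension $\binom{T+d}{d}$. Lemma A.0.1(i) gives at most this many nodes $q^{(g)}\in\Omega$, with weights $w_g>0$, that integrate all these polynomials exactly. Set
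$$\ell_g(N)=\log w_g+\sum_eN_e\log q_e^{(g)},\qquad v_g(c,j)=q^{(g)}_{(c,j)}/\mu^*(c).$$
All parameters are finite, and each $v_g(c,\cdot)$ is a probability vector. For histories of length at most $T$, both $q^N$ and $q_eq^N$ have degree at most $T$. The readout therefore equals $f^*$.

**Lower bound, Step 1 (Hankel matrices of a readout).** Take a readout of width $L$ with nonnegative node values and error at most $\varepsilon$. Let $m=m^*$, which is positive by Proposition 1, and put
$$\tau=\min\{T-k-|\mathcal E|,\ \lfloor\log(1/\varepsilon)\rfloor\}.$$
We may assume that $\tau$ is large. Otherwise $\min\{T,\log(1/\varepsilon)\}$ is bounded, and $L\ge1$ suffices after decreasing $\gamma$.

Apply Proposition 2 at a simple point of codimension $m$, and define
$$H_0(a)=\sum_ge^{\ell_g(N(a))},\qquad H_l(a)=\frac\tau\sigma\sum_ge^{\ell_g(N(a))}\sum_{(c,j)\in Z_l}\mu^*(c)\,v_g(c,j).$$
The function $\ell_g(N(a))$ is affine in $a$. Each matrix $[e^{\ell_g(N(a+a'))}]_{a,a'}$ is therefore positive semidefinite of rank one. Hence all $\mathbf H_l$ are positive semidefinite, and $\operatorname{rank}\mathbf H_0\le L$.

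By Proposition 2(i), the accuracy assumption applies to $N(a)$ with every final context. Since $\varepsilon\le e^{-\tau}$, Proposition 2(ii) gives
$$\frac{H_l(a)}{H_0(a)}=\frac\tau\sigma\big(\mathbb E[y_l\mid N(a)]+O(\varepsilon)\big)=(a_l+\alpha_l)\big(\varphi_l(a)+O(e^{-\gamma_1\tau})\big),$$
where $\gamma_1=\min\{\gamma_0,1/2\}$. On the integer points of $[0,\delta\tau]^m$ we thus have $H_l>0$ and
$$E_l(a):=\frac{(a_l+\alpha_l)H_0(a)}{H_l(a)}-\frac1{\varphi_l(a)}=O(e^{-\gamma_1\tau}).$$
The implied constants do not depend on the readout.

**Step 2 (absorbing the error).** Fix $\delta'>0$ with $12m\delta'\le\min\{\delta,\gamma_1/(8m)\}$. Let $K=\lfloor\delta'\tau\rfloor$ and $R=12mK$. The $j$-th Lagrange basis polynomial for the nodes $0,\dots,2K$ has $\|\cdot\|_R$-norm at most $(2R)^{2K}/(j!\,(2K-j)!)$. These bounds sum to
$$\frac{(4R)^{2K}}{(2K)!}\le e^{4R}.$$
The tensor-product interpolant $\widetilde E_l$ of $E_l$ on $\{0,\dots,2K\}^m$ therefore satisfies
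$$\|\widetilde E_l\|_R\le e^{4mR}\max|E_l|=O(e^{-\gamma_1\tau/2}).$$

Put $u_l=1/\varphi_l+\widetilde E_l$. Since $\|1/\varphi_l-1\|_R\le1/8$, we have $\|u_l-1\|_R\le1/2$ for large $\tau$. On the grid, $u_lH_l=(a_l+\alpha_l)H_0$ holds exactly. Also $\alpha_l\le K$ for large $\tau$. Proposition 3 now gives
$$L\ge\tfrac12(K+1)^m\ge\tfrac12(\delta'\tau)^m,$$
which proves the lower bound. The last assertion of the theorem follows from Proposition 1. □

**Corollary 1.** The prior gives positive mass to a compact set of strictly positive kernels. So there is $C>0$ such that every history of length $t$ has probability at least $e^{-Ct}$. Let
$$T'=\min\{T,\ \lfloor\log(1/\eta)/(2C)\rfloor\}.$$
If $T'<k$, the claim follows from $L\ge1$. Otherwise, on every history of length at most $T'$, the divergence is at most $\eta e^{CT'}\le\eta^{1/2}$. By Pinsker's inequality, the pointwise error on these histories is at most $\eta^{1/4}$. Apply Theorem 1 with horizon $T'$ and $\varepsilon=\eta^{1/4}$. □

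### A.5 Proof of Theorem 2

For the upper bound, use the Gauss rule of the prior with $\lceil(T+1)/2\rceil$ nodes in the construction of Appendix A.4. This is the construction of Anonymous (2027). For the lower bound, we show that no readout of width $L$ is exact up to horizon $2L$. Suppose that one is, and write
$$w_g=e^{b_g},\qquad \lambda^g_{ij}=e^{\theta_{g,ij}},\qquad v_g^0=v_g(0,1),\qquad v_g^1=v_g(1,0)/r .$$

**The case $r=1$.** The prior is $\mathrm{Beta}(\beta,\beta)$. After $x+1$ zeros, $f^*$ gives symbol $1$ probability $\beta/(x+2\beta)$. So the function
$$\sum_gw_g(\lambda_{00}^g)^x\big((x+2\beta)v_g^0-\beta\big)$$
vanishes at $x=0,\dots,2L-1$. It is negative at $x=-2\beta$, which contradicts Lemma A.0.1(iii).

From now on $r<1$, and $\Pi$ is any prior with infinite support.

**Step 1 (moment identities).** For a history with counts $N$ that ends in state $i$, clearing denominators turns exactness into
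$$\sum_gw_g(\lambda^g)^N\int P(p)^N\,(p-v_g^i)\,d\Pi=0. \tag{11}$$
Define $\zeta_g(p)=\big(\lambda_{00}^g(1-p),\ \lambda_{11}^g(1-rp)\big)$. Take linear combinations of (11) over histories of the forms $1\cdots10\cdots0$, then $0\cdots01\cdots1$, then $0\cdots01\cdots10$. For polynomials $Q$ in two variables we obtain
$$\sum_gw_g\lambda^g_{10}\int Q(\zeta_g(p))\,p\,(p-v_g^0)\,d\Pi=0\qquad(\deg Q\le2L-2), \tag{12}$$
$$\sum_gw_g\lambda^g_{01}\int Q(\zeta_g(p))\,p\,(p-v_g^1)\,d\Pi=0\qquad(\deg Q\le2L-2), \tag{13}$$
$$\sum_gw_g\lambda^g_{01}\lambda^g_{10}\int Q(\zeta_g(p))\,p^2(p-v_g^0)\,d\Pi=0\qquad(\deg Q\le2L-3). \tag{14}$$

**Step 2 (isolating one node).** The map $\zeta_g$ is an affine parametrization of the line
$$\Lambda_g=\{(s_0,s_1):\ s_1/\lambda_{11}^g-r\,s_0/\lambda_{00}^g=1-r\}.$$
Since $0<r<1$, the line determines $\zeta_g$. Fix $g$, and let $R$ be the product of the affine equations of the distinct lines other than $\Lambda_g$. Then $R(\zeta_g(p))$ is a nonzero polynomial of degree at most $L-1$.

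Use (12) with $Q$ equal to $R$ times an arbitrary polynomial of degree at most $L-1$. It shows that $R(\zeta_g(p))(p-\bar v)$ is orthogonal, under $p\,d\Pi$, to all polynomials of degree at most $L-1$. Here $\bar v$ is a weighted mean of the values $v^0$ of the nodes with line $\Lambda_g$. This nonzero polynomial must have degree exactly $L$. It is thus a multiple of the orthogonal polynomial of degree $L$ for $p\,d\Pi$, whose zeros $p_1,\dots,p_L\in(0,1)$ are simple.

It follows that the $L$ lines are distinct, that each $\Lambda_h$ with $h\ne g$ meets $\Lambda_g$ at one point $\zeta_g(p_{gh})$, and that
$$v_g^0\text{ and the numbers }p_{gh}\ (h\ne g)\text{ list }p_1,\dots,p_L\text{ without repetition.} \tag{15}$$
In particular, no three lines share a point. The same argument applied to (13) gives (15) with $v_g^1$ in place of $v_g^0$. Hence $v_g^0=v_g^1=:v_g>0$.

**Step 3 (isolating two nodes).** There are positive weights $\omega(0),\omega(p_1),\dots,\omega(p_L)$ such that
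$$\int F\,d\Pi=\omega(0)F(0)+\sum_i\omega(p_i)F(p_i)\qquad(\deg F\le2L). \tag{16}$$
This is the Gauss–Radau rule. To obtain it, write $F=F(0)+pF_1$ and apply the Gauss rule for $p\,d\Pi$ to $F_1$. The choice $F=\prod_i(p-p_i)^2$ shows that $\omega(0)>0$.

For $g\ne h$ put
$$m_{gh}=w_g\,\omega(p_{gh})\,(p_{gh}-v_g),$$
which is nonzero by (15). Let $Q$ be the product of the equations of the $L-2$ lines other than $\Lambda_g$ and $\Lambda_h$. This $Q$ is allowed in (12), (13) and (14), and the integrands have degree at most $L+1\le2L$. Evaluate them by (16). By (15), only the two terms at the point $\Lambda_g\cap\Lambda_h$ survive, and $Q$ is nonzero there. We obtain
$$m_{gh}\lambda_{10}^gp_{gh}=-m_{hg}\lambda_{10}^hp_{hg},\qquad m_{gh}\lambda_{01}^gp_{gh}=-m_{hg}\lambda_{01}^hp_{hg},$$
$$m_{gh}\lambda_{01}^g\lambda_{10}^gp_{gh}^2=-m_{hg}\lambda_{01}^h\lambda_{10}^hp_{hg}^2 .$$
Multiplying the first two equations and dividing by the third gives $m_{gh}=-m_{hg}$.

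**Step 4 (contradiction).** Apply (11) to the history consisting of the single symbol $0$. By (15) and (16),
$$0=\sum_gw_g\int(p-v_g)\,d\Pi=-\omega(0)\sum_gw_gv_g+\sum_{g\ne h}m_{gh}=-\omega(0)\sum_gw_gv_g<0 .$$
Every exact readout therefore has $T\le2L-1$. □

### A.6 Proof of Proposition 4

The upper bound of Appendix A.4 applies to every prior with a density. For the lower bound it suffices to treat large $T$.

Take a strictly positive $q^\circ\in\mathcal C$ and a basis $\xi_1,\dots,\xi_d$ of $\mathcal V$ consisting of integer vectors. Apply Lemma A.0.2 with $\tau=T-k-|\mathcal E|$. It gives $M\ge(\delta\tau)^d$ count vectors $N(a)$. Fix a history of length at most $T$ for each of them.

In the basis $(\xi_l)$, the map $q\mapsto(\log q^{\xi_l})_{l\le d}$ has the positive definite Jacobian $[\sum_e\xi_{l,e}\xi_{j,e}/q_e]_{l,j}$. Its image therefore contains an open set. Consequently the functions $q^{N(a)}=q^{N^\circ}\prod_l(q^{\xi_l})^{a_l}$ are linearly independent on $\mathcal C$. The continuous linear map
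$$\mathcal M_T(h)=\Big(\int_{\mathcal C}q^{N(a)}h(q)\,dq\Big)_a$$
thus takes the space of continuous functions onto $\mathbb R^M$, and so it is open.

Suppose that a readout of width $L$ is exact for the density proportional to $h$. The product of its successive predictions along the history chosen for $a$ equals $\mathcal M_T(h)_a/\int h$, up to a factor depending only on $\mu^*$ and $N(a)$. Hence $\mathcal M_T(h)$ lies in the image of a fixed smooth map of $1+L(2|\mathcal E|+1)$ real variables, namely $\int h$ and the readout parameters.

If $1+L(2|\mathcal E|+1)<M$, this image is a countable union of compact null sets. Its preimage under the continuous open map $\mathcal M_T$ is then meager. Discard these meager sets for all of the countably many pairs $(T,L)$. Every remaining positive $h$ satisfies
$$W^\pm(T)\ge\frac{M-1}{2|\mathcal E|+1}$$
for all $T$ above a threshold that does not depend on $h$. Decreasing $\gamma$ covers the smaller horizons. □
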